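# A Symmetry Proof of Fisher Consistency for Multicategory Large-Margin Unified Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multicategory Large-margin Unified Machine (MLUM) of Zhang and Liu (2013) is a family of classifiers ranging from soft to hard. Its main theoretical guarantee is Fisher consistency. Existing proofs of this result and of its relatives expand the conditional loss and compare the resulting terms. In this paper, we give a proof that needs no such expansion. Once the probability mass shared by two classes is set aside, the conditional loss is an even convex function of their score difference plus a function with negative derivative. Its minimum can therefore occur only at a positive difference. The proof covers the whole parameter range, allows zero and tied probabilities, and extends to other symmetric convex losses. It also yields an excess risk bound whose constant does not depend on the number of classes.

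**Keywords:** convexity; Fisher consistency; large-margin; multicategory classification; symmetry

## 1. Introduction

Large-margin classifiers are trained with a surrogate loss but judged by their error rate. A basic requirement is therefore that minimizing the surrogate at the population level should recover the Bayes rule. This property is called Fisher consistency. For convex binary margin losses, it is decided by the derivative at the origin (Bartlett et al., 2006). With more classes the matter is delicate, and several natural extensions of the Support Vector Machine are inconsistent (Zhang, 2004; Liu, 2007; Tewari and Bartlett, 2007).

Liu et al. (2011) introduced the Large-margin Unified Machine (LUM) for binary problems. Zhang and Liu (2013) combined it with the reinforced construction of Liu and Yuan (2011) to obtain the MLUM. Their main result, Theorem 2 of that paper, states that the MLUM is Fisher consistent whenever its hardness parameter $c$ is finite.

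We give a simpler proof of that theorem. Suppose that class $i$ is more probable than class $j$, and vary the difference of their scores while keeping the sum fixed. The proof consists of the following observations.

- If the two classes had equal weight, the conditional loss would be even and convex in the score difference, and hence minimized at a tie.
- The surplus weight of class $i$ adds a term with negative derivative, which moves every minimizer to the side where class $i$ has the larger score.

Section 2 defines the losses and reviews the earlier proofs. Section 3 states the consistency theorem and two by-products of its proof, and Section 4 contains some discussion. The proofs are in the appendices, with that of the main theorem in Appendix A. None of them relies on a result from the cited papers.

## 2. Methodology

In this section, we first record the properties of the binary LUM loss that we need. We then define the MLUM and describe how its consistency has been approached so far.

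### 2.1 Background on the Binary LUM

For $a>0$ and $0\le c<\infty$, the LUM loss is

$$
\ell(u)=\begin{cases}1-u, & u<\frac{c}{1+c},\\[4pt] \frac{1}{1+c}\left(\frac{a}{(1+c)u-c+a}\right)^a, & u\ge \frac{c}{1+c}.\end{cases}
$$

At the junction, both pieces have value $1/(1+c)$ and slope $-1$. Thus $\ell$ is differentiable, with

$$
\ell'(u)=-\left(1+\frac{[(1+c)u-c]_+}{a}\right)^{-(a+1)}, \tag{1}
$$

where $[z]_+=\max(z,0)$. This derivative is negative and nondecreasing, so $\ell$ is convex. The consistency proof uses nothing else about $\ell$.

### 2.2 MLUM Family

Consider $k\ge2$ classes. A classifier assigns to each input a score vector in

$$
\mathcal F=\Big\{\mathbf f\in\mathbf R^k:\ \sum_{j=1}^k f_j=0\Big\},
$$

and predicts a class with the largest score. For $\gamma\in[0,1]$, the MLUM loss is

$$
V(\mathbf f,y)=\gamma\,\ell(f_y)+(1-\gamma)\sum_{j\ne y}\ell(-f_j). \tag{2}
$$

It is convex and differentiable in $\mathbf f$. It is also *symmetric*, meaning that its value is unchanged when the classes are renamed in both $\mathbf f$ and $y$.

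Fix an input $\mathbf x$, and let $P_y=P(Y=y\mid\mathbf X=\mathbf x)$. The conditional loss at $\mathbf x$ is

$$
S(\mathbf f)=\sum_{y=1}^kP_yV(\mathbf f,y). \tag{3}
$$

### 2.3 Existing Consistency Proofs

Zhang and Liu (2013) argued in two stages. Their Lemma 1 rules out wrongly ordered scores by computing the effect of a swap on $S$. The proof of their Theorem 2 then rules out tied scores by perturbing them by $\pm\varepsilon$ and expanding four increments of $\ell$.

Losses of the form (2) with $\gamma=0$ or $\gamma=1$ have also been studied separately. Zhang (2004) treated the form with $\gamma=0$, among others. For $\gamma=1$, Zou et al. (2008) introduced a Lagrange multiplier, determined its sign, and inverted the derivative of the loss. Zhang and Liu (2014) treated an angle-based version of that case.

The closest argument we know is that of Yang et al. (2020, Theorem 1), which covers a cost-sensitive version of the case $\gamma=0$. It needs no swap. They expand the conditional loss under a transfer of $\varepsilon$ between two scores, and bound the result by comparing $\ell'$ at two points. A similar estimate holds for the first term of (2), and adding the two would give a proof for every $\gamma$.

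We move in the same direction as these perturbation arguments, but replace the expansion and the termwise estimates by symmetry. The model for this is the binary argument of Bartlett et al. (2006). That a symmetric convex function does not increase when two of its arguments move toward their mean is a standard idea in majorization (Marshall and Olkin, 1979). For related reductions of multicategory calibration to binary problems, see Ávila Pires and Szepesvári (2016).

## 3. Statistical Properties

Section 3.1 gives the consistency theorem. In Section 3.2 we identify what its proof requires of a loss, and in Section 3.3 we derive a quantitative version.

### 3.1 Fisher Consistency

**Definition 1 (Fisher consistency).** A loss is Fisher consistent if, for every probability vector $\mathbf P$ and every minimizer $\mathbf f^*$ of $S$ over $\mathcal F$,

$$
\operatorname{argmax}_j f_j^*\subseteq\operatorname{argmax}_jP_j .
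$$

In particular, if the most probable class is unique, then it is the unique class with the largest score.

The following theorem contains Theorem 2 of Zhang and Liu (2013).

**Theorem 1** *Let $a>0$, $c\in[0,\infty)$ and $\gamma\in[0,1]$. For every probability vector $\mathbf P$, every minimizer $\mathbf f^*$ of $S$ over $\mathcal F$ satisfies*

$$
P_i>P_j\quad\Longrightarrow\quad f_i^*>f_j^*.
$$

*Consequently, the MLUM loss is Fisher consistent.*

The next three remarks explain the scope of the statement. They are not used in its proof.

*Remark 1.* Zhang and Liu write their definition as an equality of argmaxes. When the largest probabilities are tied, equality of the two sets need not hold for every minimizer. For example, take $k=2$, $\mathbf P=(1/2,1/2)$ and $c>0$. By (1), every $(s,-s)$ with $|s|\le c/(1+c)$ is a minimizer.

Equality does hold for some minimizer whenever one exists. Indeed, average a minimizer over the permutations of the classes that preserve $\mathbf P$. By symmetry and convexity, the average is again a minimizer. It gives equal scores to equally probable classes, so by Theorem 1 its argmax set is exactly that of $\mathbf P$.

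*Remark 2.* Like the original theorem, Theorem 1 concerns attained minima. The minimum is attained whenever $p=\min_yP_y>0$. To see this, use $\ell>0$ and $\ell(u)=1-u$ for $u\le0$ to obtain

$$
S(\mathbf f)\ge p\big[\gamma(1-\min_j f_j)+(1-\gamma)(1+\max_j f_j)\big].
$$

The right side tends to infinity as $\|\mathbf f\|\to\infty$ in $\mathcal F$. In contrast, for $\mathbf P=(1,0,\dots,0)$ the infimum is $0$ and is not attained. Theorem 3 below does not require attainment.

*Remark 3.* An even convex function with a corner can absorb a small tilt. For instance, $|s|-\delta s$ is still minimized at $0$ when $0<\delta<1$. This is why the proof needs differentiability, in agreement with the explanation that Zhang and Liu (2013, Remark 3) give for the failure of the hinge loss.

### 3.2 General Symmetric Losses

The proof of Theorem 1 does not use the fact that (2) is a sum of functions of single scores. It therefore gives the following criterion as well.

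**Theorem 2** *Let $V$ be a symmetric loss such that each $V(\cdot,y)$ is convex and differentiable on $\mathbf R^k$. Suppose that*

$$
\frac{\partial V(\mathbf f,i)}{\partial f_i}<\frac{\partial V(\mathbf f,i)}{\partial f_j}
\qquad\text{whenever }\mathbf f\in\mathcal F,\ i\ne j\text{ and }f_i=f_j. \tag{4}
$$

*Then the conclusions of Theorem 1 hold for $V$.*

For a binary margin loss $\phi$, condition (4) is the condition $\phi'(0)<0$ of Bartlett et al. (2006). Other examples are the multinomial logistic loss $-f_y+\log\sum_je^{f_j}$ and the pairwise loss $\sum_{j\ne y}\ell(f_y-f_j)$. The hypotheses are also preserved by positive linear combinations. Wang and Scott (2024) studied symmetric losses under further regularity assumptions and proved the stronger property of classification calibration, which also controls minimizing sequences.

### 3.3 Asymptotic Properties

We now return to the MLUM and consider approximate minimizers. For a measurable function $\mathbf f(\cdot)$ with values in $\mathcal F$, let $R(\mathbf f)$ be the misclassification probability of its argmax rule, with ties resolved by the smallest index. Let $Q(\mathbf f)=EV(\mathbf f(\mathbf X),Y)$. Write $R^*$ for the Bayes error and $Q^*$ for the infimum of $Q$ over all such functions.

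**Theorem 3** *Let $a>0$, $c\in[0,\infty)$ and $M=(a+1)(1+c)/a$. If $0\le\gamma<1$, then for every distribution and every such $\mathbf f(\cdot)$,*

$$
R(\mathbf f)-R^*\le\frac{2\sqrt M}{1-\gamma}\,\sqrt{Q(\mathbf f)-Q^*}. \tag{5}
$$

*If $\gamma=1$ and $k\ge3$, there are a distribution and a sequence $\mathbf f^{(n)}$ such that $Q(\mathbf f^{(n)})\to Q^*$ but $R(\mathbf f^{(n)})-R^*=1/5$ for all $n$.*

For $k=2$ the loss does not depend on $\gamma$, so one may take $\gamma=0$. With $c=0$, the bound (5) is then the binary bound of Fan and Xiang (2019, Theorem 1). For $k=2$ and $c>0$, they proved a bound that is linear in $Q(\mathbf f)-Q^*$.

## 4. Discussion

The consistency of the MLUM follows from the shape of an even convex function and the sign of one derivative. Compared with the original proof, the argument has no preliminary lemma and does not separate reversed scores from tied ones. Compared with the one-step perturbation argument, it requires no formula for the change in $S$ and no termwise estimates. Only the loss of a single label is differentiated, which is why the same proof handles the losses in Section 3.2. The argument does depend on convexity, whereas the swap argument of Zhang and Liu does not. For the MLUM this is no restriction.

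## Appendix A. Proof of Theorem 1

Let $P_i>P_j$, and take any $\mathbf f\in\mathcal F$ with $f_i\le f_j$. Write $(f_i,f_j)=(t+s,\,t-s)$, so that $s\le0$ at this point. Varying $s$, with $t$ and the other scores fixed, keeps the vector in $\mathcal F$. Split the conditional loss as

$$
S(\mathbf f)=T(\mathbf f)+(P_i-P_j)\,V(\mathbf f,i),
$$

where $T$ is the sum (3) with the weight $P_i$ lowered to $P_j$.

Replacing $s$ by $-s$ exchanges the scores of classes $i$ and $j$. These classes have equal weight in $T$, so $T$ is even in $s$. As a nonnegative combination of the losses, $T$ is also convex and differentiable. Hence $dT/ds\le0$ for $s\le0$, and at $\mathbf f$ we have

$$
\frac{dS}{ds}\le(P_i-P_j)\frac{dV(\mathbf f,i)}{ds}
=(P_i-P_j)\big[\gamma\ell'(f_i)+(1-\gamma)\ell'(-f_j)\big]<0. \tag{6}
$$

Thus $\mathbf f$ is not a minimizer, and every minimizer has $f_i^*>f_j^*$. In particular, only a most probable class can have the largest score. ∎

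## Appendix B. Proof of Theorem 2

Appendix A uses the formula (2) only to show that $dV(\mathbf f,i)/ds<0$ for $s\le0$. Here this inequality holds at $s=0$ by (4), and hence for all $s\le0$ by convexity. The rest of the proof is unchanged. ∎

## Appendix C. Proof of Theorem 3

Let $\gamma<1$. Since $0\le Q^*\le Q(\mathbf 0)<\infty$, we may assume that $Q(\mathbf f)<\infty$. At an input $\mathbf x$, let $j$ be the predicted class, let $i$ be the smallest index maximizing $P_i$, and put $\delta(\mathbf x)=P_i-P_j$. Then $R(\mathbf f)-R^*=E\delta(\mathbf X)$.

Suppose that $\delta>0$, and use the coordinate $s$ of Appendix A. The score $f_j$ is the largest of $k$ numbers with sum zero, so $f_j\ge f_i$ and $f_j\ge0$. Thus $\ell'(-f_j)=-1$, and (6) gives

$$
\frac{dS}{ds}\le-(1-\gamma)\delta .
$$

By (1), $\ell'$ is Lipschitz with constant $M$. Each $V(\mathbf f,y)$ has two terms that involve $s$, both with coefficients in $[0,1]$. Therefore $dS/ds$ is Lipschitz in $s$ with constant $2M$. Increasing $s$ by $h=(1-\gamma)\delta/(2M)$ produces a vector $\tilde{\mathbf f}\in\mathcal F$ with

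$$
S(\tilde{\mathbf f})-S(\mathbf f)\le-(1-\gamma)\delta h+Mh^2=-\frac{(1-\gamma)^2\delta^2}{4M}.
$$

Where $\delta=0$, set $\tilde{\mathbf f}=\mathbf f$. The resulting function $\tilde{\mathbf f}(\cdot)$ is measurable, because $i$, $j$ and $\delta$ are. Taking expectations gives

$$
Q(\mathbf f)-Q^*\ge Q(\mathbf f)-Q(\tilde{\mathbf f})\ge\frac{(1-\gamma)^2}{4M}E[\delta^2]\ge\frac{(1-\gamma)^2}{4M}\big(R(\mathbf f)-R^*\big)^2,
$$

which is (5).

For $\gamma=1$ and $k\ge3$, take $\mathbf P=(3/5,2/5,0,\dots,0)$ at every input. Let the first three coordinates of $\mathbf f^{(n)}$ be $n$, $2n$ and $-3n$, and let any others be zero. Then

$$
Q(\mathbf f^{(n)})=\tfrac35\ell(n)+\tfrac25\ell(2n)\to0,
$$

so $Q^*=0$. For every $n\ge1$ the predicted class is $2$, and hence $R(\mathbf f^{(n)})-R^*=1/5$. ∎
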